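# Tail Bounds for Probabilistic Recurrence Relations: How Far Karp's Condition Can Be Relaxed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karp showed that the cost of a randomized divide-and-conquer algorithm exceeds $1+w$ times its mean with probability at most $e^{-w}$, provided that the expected costs of the recursive calls never add up to more than that of their caller. He asked whether this condition can be relaxed. We determine how far it can, for *monotone* recurrences, in which no single call has a larger expected cost than its caller.

If the calls add up to at most $B$ times the caller and $1\le B<2$, the tail is exponential, with optimal rate $2-B$. For $B\ge2$, no general bound improves on Markov's inequality by more than a factor $e$. Karp's bound itself survives whenever the sum ranges over an interval no longer than the caller's expected cost. Shorter intervals give a Hoeffding-type inequality with an explicit extremal law.

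For an individual monotone recurrence with a bounded number of calls, we give a necessary and sufficient condition: the tail is uniformly exponential on the scale of the mean if and only if the variance is at most a constant times the squared mean. If this fails and the sizes are strictly decreasing integers, then Markov's inequality is tight up to an absolute constant at arbitrarily large thresholds. The proof builds an exponential supermartingale from the first two moments.

## 1 Introduction

***Probabilistic recurrences.*** The running time of a randomized recursive algorithm is commonly described by a probabilistic recurrence relation (PRR)

$$\mathcal T(x)=a(x)+\sum_i \mathcal T(h_i(x)),\tag{1}$$

where $a(x)$ is the local cost and the $h_i(x)$ are random subproblems. The mean $\mu(x)=\mathbb E\,\mathcal T(x)$ solves a linear recurrence, and many techniques bound it. A *cookbook theorem* turns such a bound into a tail bound without a further analysis of the distribution.

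***Karp's condition.*** The classical cookbook theorem for several calls is [Kar94, Theorem 1.5]. It states that if

$$\sum_i\mu(h_i(x))\le\mu(x)\quad\text{for every }x\text{ and every outcome},\tag{K}$$

then $\Pr[\mathcal T(x)\ge(1+w)\mu(x)]<e^{-w}$ for all $w>0$. Condition (K) is restrictive. It typically fails when subproblems overlap, when the expected cost is sublinear, or when a second call is made only occasionally. Its relaxation was raised in [Kar94, DP09], and Wang et al. [WSF+20] list it as a problem for future work.

***Previous results.*** Three approaches avoid (K) by assuming something else. Tassarotti [Tas17] requires the same pointwise inequality for auxiliary functions. Wang et al. [WSF+20] synthesize an exponential supermartingale from the full distribution of the subproblems. Sun et al. [SFCG23] automate this further, and prove a general bound when the one-step change in expected cost is at most a constant times the local cost. These are sufficient conditions, and they do not identify where the conclusion stops being true.

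***Our contributions.*** Call a recurrence *monotone* if always $\mu(h_i(x))\le\mu(x)$. This follows from (K), and it holds whenever subproblems are no larger than their parent and the mean is a non-decreasing function of the size.

1. **The threshold is two** (Theorem 4.1). If a monotone PRR satisfies $\sum_i\mu(h_i(x))\le B\mu(x)$ with $1\le B<2$, then
$$\Pr[\mathcal T(x)\ge t\mu(x)]\le(2-B)\,e^{1-(2-B)t}\qquad\text{for }t\ge 1/(2-B).$$
The case $B=1$ is Karp's bound. For $B\ge2$ only Markov's inequality remains. These bounds are optimal within a factor $e$ for PRRs, and exactly optimal when calls may share state.

2. **Only the oscillation matters** (Theorem 4.2). For monotone PRRs, Karp's bound holds if $\sum_i\mu(h_i(x))$ lies in any interval of length $\mu(x)$, not just in $[0,\mu(x)]$. If the intervals also have length at most $b$, the cost is dominated in increasing convex order by an explicit noncentral chi-square law, which is best possible.

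3. **Two moments determine the exponential scale** (Theorems 5.1 and 5.3). For every PRR with a bounded number of calls, monotone or not, the least $K$ with $\sup_x\mathbb E e^{\mathcal T(x)/K}\le2$ is comparable to $\sup_x\mathbb E\mathcal T(x)^2/\mathbb E\mathcal T(x)$. The constants depend only on the number of calls.

4. **The exact condition** (Theorem 5.4). A monotone PRR with a bounded number of calls has a uniform exponential tail on the scale of its mean if and only if its relative variance is bounded. If its sizes are strictly decreasing integers, any uniform tail bound of order $o(1/t)$ implies an exponential one.

The upper bounds in 1 and 2 also hold with a certified upper bound in place of the exact mean.

***Novelty.*** The supermartingale of [WSF+20] assigns a number to every pending call. For 1 and 2 we assign a probability distribution to every pending call, and we identify the distributions that no step can make more dispersed. For 3 and 4 we show that a suitable exponential supermartingale can be read off from two linear recurrences, so no search is needed.

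## 2 Preliminaries

### 2.1 Recurrences and Certificates

A PRR consists of a countable set of *instances*. Each instance $x$ has a toll $a(x)\in[0,\infty)$ and a random finite list of instances $h_1(x),\dots,h_L(x)$, whose length may be random or zero. Different calls use independent randomness, and $\mathcal T(x)$ is the sum of the tolls in the recursion tree of $x$. The *descendants* of $x$ are the instances that occur in this tree with positive probability, including $x$.

A *certificate* is a function $f$ with values in $[0,\infty)$ such that

$$f(x)\ge a(x)+\mathbb E\sum_i f(h_i(x))\quad\text{for all }x.$$

It is *monotone* if $f(h_i(x))\le f(x)$ almost surely. The mean $\mu$, when finite, is a certificate and satisfies this with equality.

### 2.2 Adaptive Processes

Section 4 allows a call to depend on everything that happened before it. An *adaptive process* has a filtration $(\mathcal F_m)$, an accumulated cost $C_m$, and a finite multiset $P_m$ of non-negative *budgets*, one for each pending call. Initially $C_0=0$ and $P_0=\{z_0\}$ with $z_0>0$.

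While $P_m$ is non-empty, a budget $z\in P_m$ and a toll $a\ge0$ are chosen $\mathcal F_m$-measurably. The toll is added to the cost, and $z$ is replaced by finitely many random budgets $z_1,\dots,z_L$. With $S=\sum_i z_i$, we require

$$z_i\le z\ \text{ for all }i,\qquad a+\mathbb E[S\mid\mathcal F_m]\le z.\tag{2}$$

The total cost is $T=\lim_m C_m$. Since $C_m+\sum_{y\in P_m}y$ is a supermartingale, $\mathbb ET\le z_0$.

A PRR with a monotone certificate $f$ is an adaptive process. Give each call $y$ the budget $f(y)$ and serve the calls in order of creation. Then $z_0=f(x)$ and $T=\mathcal T(x)$.

***Problem statement.*** Which conditions on a single step force $T/z_0$ to have an exponential tail, and what is the best bound under each of them?

## 3 The General Method

For integrable non-negative $X,Y$, write $X\preceq Y$ if $\mathbb E(X-t)_+\le\mathbb E(Y-t)_+$ for all real $t$. This is the increasing convex order. It gives $\mathbb E\varphi(X)\le\mathbb E\varphi(Y)$ for every non-decreasing convex $\varphi$, and it is preserved by adding an independent variable to both sides. By Markov's inequality,

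$$X\preceq Y,\ \ u<t\quad\Longrightarrow\quad\Pr[X\ge t]\le\frac{\mathbb E(Y-u)_+}{t-u}.\tag{3}$$

Superscripts and primes on random variables denote independent copies.

**Lemma 3.1.** *Let $(V_z)_{z\ge0}$ be a measurable family of integrable non-negative random variables. Suppose that every step of an adaptive process satisfies, conditionally on $\mathcal F_m$,*

$$a+\sum_iV^{(i)}_{z_i}\preceq V_z.\tag{4}$$

*Then $T\preceq V_{z_0}$.*

*Proof.* Fix $t$. Let $Y_m$ be the expectation of $(C_m+\sum_{y\in P_m}V_y-t)_+$ over fresh independent variables, one for each pending call. Adding $C_m$ and the variables of the other pending calls to both sides of (4) shows that $(Y_m)$ is a supermartingale. Hence $\mathbb E(C_m-t)_+\le\mathbb EY_m\le\mathbb E(V_{z_0}-t)_+$. Let $m\to\infty$. ∎

The next standard majorization fact reduces (4) to two calls.

**Lemma 3.2.** *Let $L\ge2$, and let $\Phi:[0,z]^L\to\mathbb R$ be symmetric. Suppose that $\Phi$ does not decrease when mass is moved from one coordinate to another that is at least as large. If $s=\sum_iy_i\le2z$, then*

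$$\Phi(y)\le\Phi\big(\min(s,z),(s-z)_+,0,\dots,0\big).$$

*Proof.* While two coordinates lie strictly between $0$ and $z$, move mass from the smaller to the larger until one of them reaches $0$ or $z$. This ends at a permutation of the stated vector. ∎

Lists with fewer than two entries are padded with zeros.

## 4 Tail Bounds from Expectations Alone

### 4.1 The Threshold Is Two

For $B\ge1$, put $\kappa=1/(2-B)$ if $B<2$, and $\kappa=\infty$ otherwise. Define

$$\Pi_B(t)=\begin{cases}1/t,&1\le t\le\kappa,\\ \kappa^{-1}e^{1-t/\kappa},&t\ge\kappa.\end{cases}$$

For finite $\kappa$, let $W\ge0$ have $\Pr[W>t]=\kappa^{-1}e^{-t/\kappa}$ for $t\ge0$. Then $\mathbb E(W-t)_+=e^{-t/\kappa}$ for $t\ge0$, and $\mathbb EW=1$.

**Theorem 4.1.** *Let $B\ge1$ and $t\ge1$, and consider adaptive processes with $S\le Bz$ at every step.*

*(a) Each of them satisfies $\Pr[T\ge tz_0]\le\Pi_B(t)$. If $B<2$, then moreover $T\preceq z_0W$.*

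*(b) The supremum of $\Pr[T\ge tz_0]$ over these processes equals $\Pi_B(t)$.*

*(c) The supremum over monotone PRRs with at most two calls, with the exact means as budgets, is at least $\Pi_B(t)/e$.*

*Proof of (a).* The bound $1/t$ is Markov's inequality, so assume $B<2$. Put $\theta=B-1=1-1/\kappa$. The moment generating function of $W$ is

$$M(\lambda)=\frac{1-\theta\kappa\lambda}{1-\kappa\lambda},\qquad\text{and}\qquad M(\lambda)M(\theta\lambda)=\frac{1-\theta^2\kappa\lambda}{1-\kappa\lambda}=B\,M(\lambda)-\theta .$$

So $W$ has the law of a variable that equals $W+\theta W'$ with probability $1/B$ and $0$ otherwise. Consequently

$$\mathbb E(W+\theta W'-u)_+=Be^{-u/\kappa}\qquad(u\ge0).\tag{5}$$

We verify (4) for $V_z=zW$. The case $z=0$ is trivial, so scale to $z=1$. Fix $u\ge0$. The function $\Phi(y)=\mathbb E(\sum_iy_iW^{(i)}-u)_+$ is symmetric and convex, so Lemma 3.2 applies. It gives $\Phi(z_1,\dots,z_L)\le G(S)$, where

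$$G(s)=\mathbb E\big(\min(s,1)W+(s-1)_+W'-u\big)_+.$$

The function $G$ is convex on $[0,1]$ and on $[1,B]$. By (5), it agrees with $se^{-u/\kappa}$ at $s=0$, $1$ and $B$. Hence $G(s)\le se^{-u/\kappa}$ on $[0,B]$. By (2), the variable $X=\sum_iz_iW^{(i)}$ therefore satisfies

$$\mathbb E(X-u)_+\le(1-a)e^{-u/\kappa}\qquad(u\ge0).$$

For $v\ge a$ we obtain $\mathbb E(a+X-v)_+\le(1-a)e^{a/\kappa}e^{-v/\kappa}\le e^{-v/\kappa}$, because $\kappa\ge1$. For $v<a$ we have $\mathbb E(a+X-v)_+\le1-v\le\mathbb E(W-v)_+$. This proves (4), and so $T\preceq z_0W$. For $t\ge\kappa$, apply (3) to $T/z_0$ with $u=t-\kappa$.

*Proof of (b) and (c).* If $t<\kappa$, replace $B$ by the smaller number $2-1/t$. This makes $\kappa=t$ and leaves $\Pi_B(t)$ unchanged. We may thus assume $B<2$ and $t\ge\kappa$.

Choose an integer $N\ge0$, with $N=0$ if $\theta=0$, and choose $0<\delta\le\theta^N$. Consider the PRR with instances $0,\dots,N$ and budgets $\theta^k$, where $\theta^0=1$:

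- Instance $k<N$ pays nothing. With probability $1/B$ it calls $k+1$ and then $k$. Otherwise it returns.
- Instance $N$ pays $\delta$ and calls itself with probability $1-\delta/\theta^N$.

The budgets satisfy (2), with equality in its second part, and $S\le Bz$.

Run this PRR depth-first from instance $0$. The stack is always empty or of the form $(0,1,\dots,k)$. Call it *full* if $k=N$; its total budget is then $\kappa_N=\sum_{k=0}^N\theta^k$. Until the stack is full or empty, its total budget is a bounded martingale on a finite chain. So it becomes full with probability $1/\kappa_N$. After a payment its expected budget is $\kappa_N-\delta$, so it is full again with probability $1-\delta/\kappa_N$. Thus the stack is full at least $j+1$ times with probability

$$p_j=\kappa_N^{-1}(1-\delta/\kappa_N)^j.$$

This is also $\Pr[\mathcal T(0)\ge(j+1)\delta]$. Summing gives $\mu(0)=1$, and scaling gives $\mu(k)=\theta^k$. Let $\delta\to0$ and then, if $\theta>0$, let $N\to\infty$. Then $\Pr[\mathcal T(0)\ge t]\to\kappa^{-1}e^{-t/\kappa}=\Pi_B(t)/e$, which proves (c).

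For (b), take $j=\lceil(t-\kappa_N)/\delta\rceil$ and add one rule. When the stack is full for the $(j+1)$-st time, every pending call pays its whole budget and returns. With probability $p_j$ the total cost is $j\delta+\kappa_N\ge t$. In the same limit, $p_j\to\kappa^{-1}e^{1-t/\kappa}$. ∎

**Remark 1 (Monotonicity is needed).** Let a toll-free instance call, with probability $1/t$, an instance of cost $t$. Its mean is $1$ and Markov's inequality is tight for it, although it makes at most one call.

### 4.2 Bounded Oscillation

Let $\xi,\xi_1,\xi_2,\dots$ be independent exponential variables of mean $1$. Fix $b>0$, put $r(z)=\min(z,b)$, and define

$$V_z=r(z)\,\xi+b(\xi_1+\dots+\xi_N),\qquad N\sim\mathrm{Poisson}\big((z-b)_+/b\big),$$

with $N$ independent of the exponentials. Then $\mathbb EV_z=z$. For $z\ge b$ and $\lambda<1/b$,

$$\mathbb Ee^{\lambda V_z}=\frac1{1-\lambda b}\exp\frac{\lambda(z-b)}{1-\lambda b}.\tag{6}$$

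This is a scaled noncentral chi-square law with two degrees of freedom.

**Theorem 4.2.** *Let $0<b\le z_0$. Suppose that at every step of an adaptive process, $S$ lies in an $\mathcal F_m$-measurable interval of length $\min(z,b)$. Then $T\preceq V_{z_0}$, and:*

*(a) if $b=z_0$, then $\Pr[T\ge(1+w)z_0]\le e^{-w}$ for $w\ge0$;*

*(b) $\Pr[T\ge t]\le\exp\big(-(\sqrt t-\sqrt{z_0})^2/b\big)$ for $t\ge z_0$;*

*(c) $\Pr[T\ge t]\le e\Pr[V_{z_0}\ge t]$ for $t>0$.*

*Moreover, $V_{z_0}$ is a limit in distribution of costs of PRRs that satisfy the hypothesis, so (c) is optimal within a factor $e$.*

*Proof.* It suffices to check (4) on smooth non-decreasing convex functions $\varphi$ whose derivatives of positive order are bounded, since $(x-t)_+$ is a uniform limit of such functions.

*Step 1: two identities.* For smooth $\psi$ with bounded derivatives of positive order, and for $c\ge0$,

$$\mathbb E\psi(x+c\xi)-\psi(x)=c\,\mathbb E\psi'(x+c\xi),\tag{7}$$

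$$\frac{d}{dz}\mathbb E\psi(V_z)=\mathbb E\psi'\big(V_z+r(z)\xi'\big).\tag{8}$$

Identity (7) is integration by parts. For $z<b$, (8) holds because the size-biased law of $\xi$ is that of $\xi+\xi'$. For $z>b$, differentiating in the Poisson parameter gives $b^{-1}\mathbb E[\psi(V_z+b\xi')-\psi(V_z)]$, and (7) applies. The right side of (8) is continuous, so (8) also holds at $z=b$.

If $\psi$ is convex, the right side of (8) is non-decreasing in $z$. So $z\mapsto\mathbb E\psi(V_z)$ is convex.

*Step 2: placing the interval.* Fix a step, and write $r=r(z)$ and $[\alpha,\alpha+r]$ for its interval. Raising $a$ only increases the left side of (4), so assume $a=z-\mathbb ES$. Note that $\alpha\le\mathbb ES\le z$.

If $\delta=z-\alpha-r$ is positive, then $\delta\le a$. In that case, lower the toll by $\delta$ and add a call of budget $\delta$. By Jensen's inequality this only increases the left side of (4), and the interval becomes $[z-r,z]$. We may therefore assume that

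$$S\in I=[z-r+\tau,\ z+\tau]\quad\text{for some }0\le\tau\le r.$$

*Step 3: merging the calls.* Let $\Phi(y)=\mathbb E\varphi(a+\sum_iV^{(i)}_{y_i})$. By (8),

$$\partial_j\Phi(y)=\mathbb E\varphi'\Big(a+\sum_iV^{(i)}_{y_i}+r(y_j)\xi'\Big),$$

so $y_j\ge y_k$ implies $\partial_j\Phi\ge\partial_k\Phi$. Lemma 3.2 gives $\Phi(z_1,\dots,z_L)\le G(S)$, where

$$G(s)=\mathbb E\varphi\big(a+V_{\min(s,z)}+V'_{(s-z)_+}\big).$$

By Step 1, $G$ is convex on each side of $z$.

*Step 4: a line above $G$.* Put $\psi(x)=\mathbb E\varphi(a+x+\tau\xi)$ and $\sigma=\mathbb E\psi'(V_z)$. By (7), $\psi(x)-\tau\psi'(x)=\varphi(a+x)$. Since $\tau\le b$, the variable $V'_\tau$ is exponential with mean $\tau$. Hence

$$G(z+\tau)=\mathbb E\psi(V_z)=G(z)+\tau\sigma.$$

For $y\in[\tau,r]$, put $u=z-r+y$ and $H(y)=\mathbb E[\psi(V_u)-y\psi'(V_u)]$. Then

$$H(\tau)=G(z-r+\tau),\qquad H(r)=G(z)-(r-\tau)\sigma.$$

Applying (8) to $\psi$ and $\psi'$, and then (7) to $\psi'$, gives

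$$H'(y)=\big(r(u)-y\big)\,\mathbb E\psi''\big(V_u+r(u)\xi'\big).$$

This is non-negative, because $u\ge y$ and $b\ge y$. So $H(\tau)\le H(r)$. The inequality $G(s)\le G(z)+(s-z)\sigma$ thus holds at $z$ and at both ends of $I$. By convexity on each side of $z$, it holds on all of $I$.

*Step 5: the toll.* We have $\mathbb ES=z-a$ and $\sigma\ge\mathbb E\varphi'(a+V_z)$. Therefore

$$\mathbb EG(S)\le G(z)-a\sigma\le\mathbb E\big[\varphi(a+V_z)-a\varphi'(a+V_z)\big]\le\mathbb E\varphi(V_z),$$

where the last step uses convexity. This proves (4), and Lemma 3.1 gives $T\preceq V_{z_0}$.

*Tail bounds.* For (a), $V_{z_0}=z_0\xi$, and we apply (3) with $u=wz_0$.

For (b), formula (6) gives $\ln\mathbb Ee^{\lambda T}\le\lambda z_0/(1-\lambda b)$ for $0\le\lambda<1/b$. Apply Markov's inequality with $1-\lambda b=\sqrt{z_0/t}$.

For (c), the density of $V_{z_0}$ at $x>0$ is proportional to $e^{-x/b}I_0(2\sqrt{x(z_0-b)}/b)$. It is log-concave, since $I_0(2\sqrt y)=\prod_k(1+4y/j_k^2)$, where $j_k$ are the positive zeros of the Bessel function $J_0$. So the tail $\bar F$ of $V_{z_0}$ is log-concave. If $\eta>0$ is its hazard rate at $t$, then $\bar F(s)\le\bar F(t)e^{-\eta(s-t)}$ for all $s$. Integrate this over $s\ge t-1/\eta$ and apply (3).

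*Optimality.* For large $n$, let $x_0$ pay $b/n$ and call itself with probability $1-1/n$. For $1\le j\le n$, let $x_j$ pay nothing, call $x_{j-1}$, and also call $x_0$ with probability $(z_0-b)/(nb)$. The means increase from $b$ to $z_0$, and each $S$ lies in an interval of length $b$. As $n\to\infty$, $\mathcal T(x_n)$ converges in distribution to $V_{z_0}$. ∎

**Corollary 4.3.** *Suppose that every instance makes a non-random list of calls and at most one further random call. Then every monotone certificate $f$ satisfies $\Pr[\mathcal T(x)\ge(1+w)f(x)]\le e^{-w}$ whenever $f(x)>0$ and $w\ge0$.*

*Proof.* The random call contributes between $0$ and $z$ to $S$. Apply Theorem 4.2(a). ∎

## 5 Tail Bounds from Two Moments

We now turn from classes of recurrences to individual PRRs. In this section $0<\mu(x)<\infty$ for all $x$; instances of mean zero can be deleted. Write $\mu_2(x)=\mathbb E\mathcal T(x)^2$.

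For a function $f\ge0$ and an outcome of the step at $x$, abbreviate $a=a(x)$ and $f_i=f(h_i(x))$, and put

$$q_f=\Big(a+\sum_if_i\Big)^2-\sum_if_i^2=a^2+2a\sum_if_i+\sum_{i\ne j}f_if_j .$$

A *second certificate* for a certificate $f$ is a function $g\ge0$ with

$$g(x)\ge\mathbb E\Big[q_f+\sum_ig(h_i(x))\Big]\quad\text{for all }x.\tag{9}$$

Once $f$ is known, this condition is linear in $g$. Squaring (1) shows that $\mu_2$ satisfies (9) for $f=\mu$, with equality. Conversely,

$$\text{every second certificate for }\mu\text{ is at least }\mu_2.\tag{10}$$

Indeed, $q_f$ is non-decreasing in $f$. By induction on $d$, such a certificate bounds the second moment of the cost of the first $d$ levels of the tree. Monotone convergence gives (10).

Let $e_k$ be the coefficient of $s^k$ in $Q(s)=e^{sa}\prod_i(1+sf_i)$. Coefficient by coefficient, $Q'$ is at most $(a+\sum_if_i)Q$. Hence

$$2e_2=q_f,\qquad(k+1)e_{k+1}\le\Big(a+\sum_if_i\Big)e_k.\tag{11}$$

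### 5.1 An Explicit Exponential Supermartingale

**Theorem 5.1.** *Let $f$ be a certificate, not necessarily monotone, with second certificate $g$. Suppose that $g\le\Lambda f$, and that $a+\sum_if_i\le J$ almost surely at every instance, where $\Lambda,J>0$. Put $\lambda=1/(2\Lambda+2J/3)$. Then for all $x$ and $t>0$,*

$$\mathbb Ee^{\lambda\mathcal T(x)}\le1+2\lambda f(x),\qquad\Pr[\mathcal T(x)\ge t]\le\frac{2\lambda f(x)}{e^{\lambda t}-1}.$$

*Proof.* Put $u=\lambda f+\lambda g/\Lambda$ and $\rho=2\lambda$, so that $u\le\rho f$. The remainder

$$R=e^{\lambda a}\prod_i(1+u_i)-1-\lambda a-\sum_iu_i$$

is a power series in $\lambda a$ and the $u_i$ with non-negative coefficients. It can only grow when these are replaced by $\rho a$ and $\rho f_i$. By (11), $e_k\le e_2(J/3)^{k-2}$ for $k\ge2$. Since $1-\rho J/3=\rho\Lambda$, we get

$$R\le\sum_{k\ge2}\rho^ke_k\le\frac{\rho^2q_f}{2(1-\rho J/3)}=\frac{\lambda q_f}{\Lambda}.$$

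The two certificate inequalities now give

$$\mathbb E\Big[e^{\lambda a}\prod_i(1+u_i)\Big]\le1+\lambda\,\mathbb E\Big[a+\sum_if_i\Big]+\frac\lambda\Lambda\,\mathbb E\Big[q_f+\sum_ig_i\Big]\le1+u(x).$$

So $e^{\lambda C_m}$ times the product of $1+u(y)$ over the pending calls $y$ is a supermartingale. It is at least $e^{\lambda C_m}$, whence $\mathbb Ee^{\lambda\mathcal T(x)}\le1+u(x)$. For the tail bound, apply Markov's inequality to $e^{\lambda\mathcal T(x)}-1$. ∎

**Remark 2 (The coefficient of $\Lambda$ is optimal).** Take one instance with toll $1$ that calls itself twice with probability $(1-\varepsilon)/2$ and otherwise returns. With $f=\mu$ and $g=\mu_2$, we have $\Lambda\sim\varepsilon^{-2}$ and $J=1+2/\varepsilon$ as $\varepsilon\to0$. The moment generating function is finite exactly when $\lambda\le-\frac12\ln(1-\varepsilon^2)\sim1/(2\Lambda)$.

**Corollary 5.2.** *Let $f$ be a monotone certificate with $\sum_if_i\le Bf(x)$, where $1\le B<\infty$, and let $0<\eta\le1$. Suppose that each instance $x$ satisfies one of the following:*

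*(a) $\mathbb E\sum_if_i^2\le(1-\eta)f(x)^2$;*

*(b) almost surely, at most one call has $f_i>(1-\eta)f(x)$.*

*Then $\Pr[\mathcal T(x)\ge tf(x)]\le2\exp\big(-\eta t/(5B+5)\big)$ for all $x$ and $t>0$.*

*Proof.* Write $f=f(x)$ and $D=f^2-\mathbb E\sum_if_i^2$. In case (a), $\mathbb Eq_f\le(B+1)f^2\le(B+1)D/\eta$.

In case (b), let $s$ be $a+\sum_if_i$ with the largest $f_i$ omitted. Then $q_f\le2(B+1)fs$, while

$$D\ge\mathbb E\Big[fa+\sum_if_i(f-f_i)\Big]\ge\eta f\,\mathbb Es.$$

So in both cases $\mathbb Eq_f\le\gamma D$ with $\gamma=2(B+1)/\eta$, and $\gamma f^2$ is a second certificate. Apply Theorem 5.1 to the descendants of $x$, with $\Lambda=\gamma f(x)$ and $J=(B+1)f(x)$. Then $2f(x)\le1/\lambda\le5(B+1)f(x)/\eta$ and $\mathbb Ee^{\lambda\mathcal T(x)}\le2$. ∎

Thus the failure at $B\ge2$ requires steps that produce two calls, each almost as expensive as their caller.

### 5.2 The Converse

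Define

$$\Lambda^*=\sup_x\frac{\mu_2(x)}{\mu(x)},\qquad K^*=\inf\big\{K>0:\ \mathbb Ee^{\mathcal T(x)/K}\le2\text{ for all }x\big\}.$$

**Theorem 5.3.** *If every instance makes at most $\ell$ calls, where $\ell\ge1$, then*

$$\frac{2}{3(\ell+1)}\,\Lambda^*\le K^*\le\frac{2(\ell+4)}3\,\Lambda^*.$$

*Proof.* We have $a\le\mu\le\Lambda^*$. The upper bound is therefore Theorem 5.1 with $f=\mu$, $g=\mu_2$ and $J=(\ell+1)\Lambda^*$.

For the lower bound, assume $K^*<\infty$ and rescale the costs so that $K^*=2/(\ell+1)$. We must show $\Lambda^*\le3$. By Jensen's inequality, $e^{a(x)}\le\mathbb Ee^{\mathcal T(x)}\le2^{2/(\ell+1)}$. So for every outcome of the first step, the conditional expectation of $e^{\mathcal T(x)}$ is at most $4$.

For $X\ge0$, put

$$\omega(X)=\frac{(\mathbb EX)^2}{\mathbb Ee^X-1}\in[0,\mathbb EX],$$

with $\omega(0)=0$. We claim that independent $X,Y\ge0$ with $\mathbb Ee^{X+Y}\le4$ satisfy

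$$\omega(X+Y)\le\omega(X)+\omega(Y)-\tfrac23\,\mathbb EX\,\mathbb EY.\tag{12}$$

We may assume that neither is zero. Put $p=\mathbb EX$, $q=\mathbb EY$, $u=\mathbb Ee^X-1$, $v=\mathbb Ee^Y-1$ and $U=u+v+uv\le3$. By the AM–GM inequality,

$$\frac{p^2}u+\frac{q^2}v-\frac{(p+q)^2}U=\frac1U\Big(\frac{p^2v(1+u)}u+\frac{q^2u(1+v)}v-2pq\Big)\ge\frac{2pq}{\sqrt{1+U}+1}\ge\frac23pq.$$

Now condition on the first step at $x$. Split the toll into $n$ equal constants, and add these and the costs of the calls one at a time, using (12). As $n\to\infty$ we have $n\,\omega(a/n)\to a$, and the sum of the pairwise products of the means tends to $q_\mu/2$. So the value of $\omega$ at the conditional law is at most

$$a+\sum_i\omega(\mathcal T(h_i))-q_\mu/3.$$

By Cauchy–Schwarz, the value of $\omega$ at a mixture is at most the average of its values. Hence $g(x)=3\big(\mu(x)-\omega(\mathcal T(x))\big)$ is a second certificate for $\mu$. By (10), $\mu_2\le g\le3\mu$. ∎

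### 5.3 The Exact Condition

**Theorem 5.4.** *Consider a monotone PRR with $\sum_i\mu(h_i(x))\le B\mu(x)$ for some finite $B$. (With at most $\ell$ calls, $B=\ell$ works.) The following are equivalent.*

1. *There are $C,c>0$ with $\Pr[\mathcal T(x)\ge t\mu(x)]\le Ce^{-ct}$ for all $x$ and $t>0$.*
2. *$\sup_x\mu_2(x)/\mu(x)^2<\infty$.*
3. *There is $\delta>0$ with $\Pr[\mathcal T(x)\ge\delta\mu(x)]\ge\delta$ for all $x$.*

*If the instances are natural numbers, $h_i(n)<n$ always, and these conditions fail, then*

$$\limsup_{t\to\infty}\ t\cdot\sup_n\Pr[\mathcal T(n)\ge t\mu(n)]\ge\frac1{4000}.$$

*Proof.* Integration gives 1 ⇒ 2, and the Paley–Zygmund inequality gives 2 ⇒ 3. If $\mu_2\le M\mu^2$, apply Theorem 5.1 to the descendants of $x$, with $\Lambda=M\mu(x)$ and $J=(B+1)\mu(x)$. This gives 2 ⇒ 1.

*3 ⇒ 2.* Fix $x$ and rescale so that $\mu(x)=1$. For a descendant $y$, put $v(y)=1-\mathbb Ee^{-\mathcal T(y)}$. Since $\mu(y)\le1$ and $\delta\le1$,

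$$\tfrac12\delta^2\mu(y)\le\delta\big(1-e^{-\delta\mu(y)}\big)\le v(y)\le\mu(y).$$

Fix an outcome of the step at $y$. Let $N$ be the sum of independent variables: one Poisson with mean $a$, and one Bernoulli with mean $v_i$ for each call. Write $\mathbb E_N$ for expectation over $N$. We have $\mathbb E_N[N(N-1)]=q_v$. The third factorial moment of $N$ is $6e_3$, computed for $v$, and by (11) it is at most $(B+1)q_v$. So Cauchy–Schwarz gives

$$q_v^2\le\mathbb E_N(N-1)_+\cdot\mathbb E_N[N^2(N-1)]\le\mathbb E_N(N-1)_+\cdot(B+3)q_v.$$

Since $q_v\ge\delta^4q_\mu/4$, it follows that $\mathbb E_N(N-1)_+\ge q_\mu/M$, where $M=4(B+3)/\delta^4$.

The probability that $N=0$ is $e^{-a}\prod_i(1-v_i)$, and $\mathbf 1_{N\ge1}=N-(N-1)_+$. Averaging over the step,

$$v(y)=\mathbb E\Big[a+\sum_iv_i-\mathbb E_N(N-1)_+\Big]\le\mathbb E\Big[a+\sum_iv_i-q_\mu/M\Big].$$

Thus $M(\mu-v)$ is a second certificate for $\mu$ on the descendants of $x$. By (10), $\mu_2(x)\le M$.

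*The last assertion.* Here every $\mu_2(n)$ is finite, by induction on $n$. Given $M\ge B+1$, choose $n$ with $\mu_2(n)\ge M\mu(n)^2$. Among the finitely many descendants of $n$, let $x$ maximize $\mu_2/\mu$, and call the maximum $\Lambda$. Then $\Lambda\ge M\mu(n)\ge M\mu(x)$.

Theorem 5.1 applies to these descendants with $J=\Lambda$ and $\lambda=3/(8\Lambda)$. Write $T=\mathcal T(x)$. Since $e^s\ge1+s+s^4/24$ for $s\ge0$, the theorem gives

$$\mathbb ET^4\le24\lambda^{-3}\mu(x)\le456\,\Lambda^3\mu(x).$$

On the other hand, $\mathbb ET^2=\Lambda\mu(x)$ implies $\mathbb E[T^2\mathbf 1_{T\ge\Lambda/2}]\ge\Lambda\mu(x)/2$. By Cauchy–Schwarz,

$$\Pr[T\ge\Lambda/2]\ge\frac{\mu(x)}{1824\,\Lambda}.$$

For $t=\Lambda/(2\mu(x))\ge M/2$, this reads $\Pr[T\ge t\mu(x)]\ge1/(3648\,t)$. Since $M$ was arbitrary, the assertion follows. ∎

Condition 3 asks only that the mean be attained, up to a constant factor, with constant probability. Under the hypotheses of the theorem, uniform exponential tails can fail only if $\mathcal T(x)/\mu(x)\to0$ in probability along some sequence of instances.

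## 6 Case Studies

***The Random-Facet recurrence.*** Let $\mathcal T(0)=0$ and

$$\mathcal T(n)=1+\mathcal T(n-1)+\mathcal T(U_n),$$

with $U_n$ uniform on $\{0,\dots,n-1\}$. Its mean $\mu(n)=\sum_{k=1}^n\binom nk/k!\le e^{2\sqrt n}$ is the bound on the expected number of pivots of Random-Facet on cubes [Gär02]. Condition (K) already fails at $n=3$, where $2\mu(2)=5>14/3=\mu(3)$. Nevertheless, Corollary 4.3 gives Karp's bound $e^{-w}$ for this recurrence, for every $n\ge1$.

**Remark 3 (Comparison with [Tas17] and [SFCG23]).** For this recurrence, the auxiliary functions of [Tas17] must satisfy $g(n)\ge2g(n-1)$, so they grow exponentially while the mean is subexponential. Theorem 3 of [SFCG23] does not apply, because the toll is $1$ and the one-step changes in expected cost are unbounded.

***Pruned search.*** Suppose that an algorithm splits an input of size $n$ into two disjoint parts and recurses into a random subset of them. Suppose also that $f(n)=Cn^p$ is a certificate, with $0<p<1$. By concavity, $\sum_if_i\le2^{1-p}f(n)$. Theorem 4.1 gives an exponential tail for $\mathcal T(n)/f(n)$ with rate $2-2^{1-p}$, whatever the distribution of the split.

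***Overlapping subproblems.*** In geometric divide-and-conquer by random sampling [CS89], subproblem sizes are controlled by moment bounds and may add up to more than $n$. Suppose that there are at most $\ell$ calls, that $h_i\le n$ and $a(n)\le n^p$, and that $\mathbb E\sum_ih_i^p\le(1-\eta)n^p$, where $p>0$ and $0<\eta\le1$. Then $n^p/\eta$ is a monotone certificate satisfying Corollary 5.2(a). Therefore

$$\Pr[\mathcal T(n)\ge tn^p/\eta]\le2e^{-\eta t/(5\ell+5)}.$$

***QuickSort.*** The function $f(n)=2n\ln n$ is a monotone certificate. For $n\ge2$, the sum $f(i)+f(n-1-i)$ ranges over an interval of length at most $2n\ln2\le f(n)$. Theorem 4.2(b) gives

$$\Pr[\mathcal T(n)\ge2\alpha n\ln n]\le\exp\big(-(\sqrt\alpha-1)^2\log_2n\big)\qquad(\alpha\ge1).$$

At $11n\ln n$ this is at most $n^{-2.6}$. The bound of [WSF+20] at $11n\ln n+12n$ has order about $n^{-1.67}$. The analyses in [MH96, SFCG23] use more information about QuickSort and give stronger bounds for it.

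## 7 Related Works

***Previous results on probabilistic recurrences.*** Besides the work discussed in Section 1, Chaudhuri and Dubhashi [CD97] weaken the hypotheses of Karp's single-call theorem. Rüschendorf and Schopp [RS07] give sufficient conditions for exponential bounds on additive recursive sequences. Johnson and Peköz [JP21] use stochastic orderings to bound the tails of Galton–Watson generation sizes. We are not aware of an earlier sharp threshold for (K), or of a necessary and sufficient replacement for it.

***Comparison with previous approaches on programs.*** Moment certificates [KUH19] yield polynomial tail bounds. Theorem 5.1 shows that, for PRRs satisfying its hypotheses, two such certificates already yield an exponential bound. For stateless probabilistic pushdown automata, Brázdil et al. [BKKV] prove an exponential tail on the scale $E_{\max}^2$, where $E_{\max}$ is the largest expected runtime of a stack symbol. With unit tolls and at most two calls, $(1+2E_{\max})^2\mu$ is a second certificate, so $\Lambda^*=O(E_{\max}^2)$. Theorem 5.3 identifies $\Lambda^*$ as the correct uniform scale for each such automaton.

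***Origins of the techniques.*** Comparison with an extremal law through convex test functions follows Hoeffding [Hoe63] and Bentkus [Ben04]. The passage from convex order to tails at the cost of a factor $e$ is known [Pin98], and Lemma 3.2 is standard majorization [MP65]. The law of $W$ is the linear-fractional law of branching theory. The case $z\le b$ of Step 4 in Theorem 4.2 reflects the exponential autoregression identity of [GL80], and the stopping rule in Theorem 4.1(b) is in the spirit of [AY79].

Theorem 5.1 is related to tree-graph inequalities [AN84]. Theorem 5.3 is a branching analogue of the solvability criteria for superlinear equations in [BC98, KV99], and the functional $\omega$ adapts the change of unknown in [BC98].

## 8 Conclusion and Future Work

For monotone recurrences, the constant $1$ in Karp's condition can be replaced by any constant below $2$, and not by $2$. For an individual monotone recurrence with a bounded number of calls, bounded relative variance is exactly what an exponential tail on the scale of the mean requires.

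Two questions remain. First, Theorem 4.1 gives the exact worst case for adaptive processes, but determines it only within a factor $e$ for independent calls. Second, our tolls are fixed before the subproblems are drawn. It would be useful to find the extremal laws for unbounded random tolls.
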